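# How Much Can Missing Types Narrow the Bounds? A Phase Transition under Partial Missingness at Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surveys often record why a value is missing, so that some missing types can be treated as ignorable while the others are left unrestricted. With one time point, the resulting sharp bounds have width proportional to the fraction $\varepsilon$ of units with a nonignorable type. We show that this proportionality can fail with several time points, and we determine what replaces it. Suppose the ignorable type is missing at random in Rubin's sense, and every unit escapes it with conditional probability at least $\sigma$. In the worst case over outcome distributions, mechanisms and numbers of time points, the sharp bounds on a probability have width of order $\varepsilon$ if $\sigma>1/2$, of order $\varepsilon\log(1/\varepsilon)/\log\log(1/\varepsilon)$ if $\sigma=1/2$, and of order $\varepsilon^{\gamma(\sigma)}$ if $\sigma<1/2$. The exponent is explicit and tends to $1/2$ as $\sigma\to0$. A fixed family of missing patterns keeps the order $\varepsilon$ for every $\sigma$ if and only if it has no three mutually non-nested patterns. The prevalence of an absorbing binary outcome keeps the order $\varepsilon$ under all patterns. For finite outcome spaces, we also give finite-sample confidence intervals whose length is at most of the order of the worst-case width plus a root-$n$ term.

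## 1. An introduction to missing types and the width of bounds

An analyst facing missing data can assume that they are missing at random (Rubin, 1976), or can assume nothing and report bounds (Manski, 2003). The first choice is often not credible, and the second is often not informative. Jiang and Ding (2018) proposed a middle course based on the recorded reasons for nonresponse. They treated reasons such as relocation as ignorable, and placed no restriction on reasons such as refusal. At a single time point, their sharp bounds on a prevalence have width

$$
\varepsilon/\sigma, \tag{1.1}
$$

where $\varepsilon$ is the probability of a nonignorable type and $1-\sigma$ is the probability of an ignorable type. They used an absorbing outcome to borrow information across waves, and narrowed the bounds on HIV prevalence in Malawi considerably.

Formula (1.1) supports a familiar argument: if only a few values are missing for informative reasons, then an analysis under missingness at random can be wrong only by a proportionate amount. Most studies, however, measure several variables, and the ignorable missingness has a nonmonotone pattern. We ask whether the argument remains valid there.

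In general it does not. Let $\sigma$ now be a lower bound on the conditional probability that a unit has no ignorable missing value. Theorem 1 gives the exact worst-case order of the width for every $\sigma$, the worst case being over all distributions and numbers of time points. The order is linear in $\varepsilon$ when $\sigma>1/2$, and a fractional power of $\varepsilon$ when $\sigma<1/2$. Theorem 2 shows that three mutually non-nested patterns are necessary and sufficient for linearity to fail at some $\sigma$. Theorem 3 shows that the prevalence of an absorbing binary outcome is immune. Theorem 4 adds sampling error.

Several lines of work are related. Harel and Schafer (2009) formalized partial and latent ignorability for likelihood inference, and Sadinle and Reiter (2018) combined partial ignorability with further assumptions to obtain point identification. Horowitz and Manski (1995) derived bounds for contaminated complete data. Ma et al. (2024) and Chérief-Abdellatif and Näf (2025) studied contaminated versions of missingness *completely* at random. Without contamination, Zou et al. (2026) showed that nonmonotone missingness at random with positivity essentially preserves complete-data rates of density estimation. To our knowledge, the exponent and the pattern criterion below are new.

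Our proofs use the information operator of Robins, Rotnitzky and Zhao (1994). Positivity makes this operator invertible on $L^2$, which is what efficiency theory needs (Tsiatis, 2006). The width of the bounds depends instead on its behavior on $L^1$. It is classical that a Markov operator can have a larger spectrum on $L^1$ than on $L^2$ (Davies, 1989), and a threshold of $1/2$ also appears in inversion problems for convolution algebras (Nikolski, 1999). Shargorodsky and Sharia (2020) give other sharp $L^p$ inequalities for conditional expectations. All proofs are in the supplementary material at the end of the paper.

## 2. Missing types at multiple time points

### 2.1. Notation and assumptions

Let $Y=(Y_1,\ldots,Y_d)$ take values in a measurable subset $\mathcal Y$ of a product of standard Borel spaces. We call the coordinates time points, but they may be any variables, including fully observed covariates. Write $[d]=\{1,\ldots,d\}$ and $y_s=(y_j:j\in s)$.

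Following Jiang and Ding (2018), let $R_j=1$ if $Y_j$ is observed, $R_j=0$ if it is missing for an ignorable reason, and $R_j=-1$ if it is missing for any other reason. The observed data $O$ consist of $R$ and the $Y_j$ with $R_j=1$. The *pattern*

$$
S=\{j:R_j\ne0\}
$$

is the set of time points not lost to the ignorable type. A *model* consists of a law $P$ for $Y$ and a conditional law of $R$ given $Y=y$ for each $y\in\mathcal Y$.

**Assumption 1** (partial missingness at random). For each $s\subseteq[d]$, the probability $\pi_s(y)=\operatorname{pr}(S=s\mid Y=y)$ is a function of $y_s$ alone.

Given $S$, the nonignorable type may depend on $Y$ arbitrarily. If the type $-1$ never occurs, Assumption 1 is missingness at random. If the type $0$ never occurs, it is vacuous. For one outcome, with or without fully observed covariates, it is the assumption of Jiang and Ding (2018). For several outcomes it is a joint condition, whereas theirs concerns one time point at a time.

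The *identified set* $\mathcal I$ of a model consists of the outcome laws of all models on $\mathcal Y$ that satisfy Assumption 1 and give the same law of $O$. The sharp bounds on $P(A)$ are the infimum and supremum of $P'(A)$ over $P'\in\mathcal I$. Define the *radius*

$$
\sup_{P'\in\mathcal I}\operatorname{TV}(P,P'),\qquad \operatorname{TV}(P,P')=\sup_A|P(A)-P'(A)|.
$$

The largest width of the sharp bounds over events $A$ lies between the radius and twice the radius.

**Assumption 2** (positivity). $\pi_{[d]}(y)\ge\sigma$ for all $y\in\mathcal Y$, where $0<\sigma<1$.

Assumption 2 describes the model that generates the data. It is not imposed when forming $\mathcal I$. Call $\operatorname{pr}(R_j=-1\text{ for some }j)$ the *nonignorable fraction*. Let $W(\sigma,\varepsilon)$ be the supremum of the radius over all $d$, all $\mathcal Y$, and all models that satisfy Assumptions 1 and 2 and have nonignorable fraction at most $\varepsilon$.

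### 2.2. The worst-case width of the sharp bounds

Put $\kappa=\sigma/(1-\sigma)$. For $\sigma<1/2$, define

$$
\gamma(\sigma)=\frac12+\frac12\min_{x>0}\frac{\operatorname{arsinh}(\sqrt\kappa\cosh x)}{x}. \tag{2.1}
$$

The ratio in (2.1) tends to infinity as $x\to0$, tends to one as $x\to\infty$, and is below one when $\tanh x>\sqrt\kappa$. Hence the minimum is attained and $1/2<\gamma(\sigma)<1$. We write $\asymp$ for equality up to positive factors that depend only on $\sigma$.

**Theorem 1.** *Fix $\sigma\in(0,1)$ and let $\varepsilon\downarrow0$.*

*(a) If $\sigma>1/2$, then $W(\sigma,\varepsilon)\le\varepsilon/(2\sigma-1)$ and $W(\sigma,\varepsilon)/\varepsilon\to1/(2\sigma-1)$.*

*(b) If $\sigma=1/2$, then $W(\sigma,\varepsilon)\asymp\varepsilon\log(1/\varepsilon)/\log\log(1/\varepsilon)$.*

*(c) If $\sigma<1/2$, then $W(\sigma,\varepsilon)\asymp\varepsilon^{\gamma(\sigma)}$.*

*The lower bounds hold already for finite $\mathcal Y$ and for data-generating models in which $S$ is independent of $Y$. In (c), the lower bound holds for an event concerning a single time point.*

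Some values of the exponent are as follows.

| $\sigma$ | 0.01 | 0.10 | 0.25 | 0.40 |
|---|---|---|---|---|
| $\gamma(\sigma)$ | 0.58 | 0.74 | 0.87 | 0.96 |

Theorem 1 has two implications. First, missing types give narrow bounds when $\varepsilon$ is small enough, with a guarantee that involves neither the number of time points nor the outcome space. Second, when $\sigma\le1/2$, no constant depending only on $\sigma$ can replace the factor $1/\sigma$ in (1.1).

The loss comes from not knowing the ignorable mechanism. If $\pi_{[d]}$ were known, weighting the units with $S=[d]$ by $1/\pi_{[d]}(Y)$ would give bounds of width at most $\varepsilon/\sigma$. Knowing only a slightly weaker positivity bound does not help. For any fixed $\eta\in(0,\sigma)$, the competing models in our lower bounds can be chosen to satisfy Assumption 2 with $\sigma-\eta$.

**Example 1.** Let $K$ be geometric, with $\operatorname{pr}(K=i)\propto4^{-i}$ for $i\geq0$. Take three measurements of $K$, of which one, chosen at random, is too large by one. A unit retains all three with probability $\sigma=1/28$, and otherwise retains one chosen at random.

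A single measurement equal to $i$ can come from $K=i$ or $K=i-1$. Thus a relative change in the probability of one level can be absorbed by the unknown mechanism, provided that the adjacent levels change in the opposite direction. The required relative changes grow like $3^i$, while the probabilities of the levels decay like $4^{-i}$. Stop this sequence at level $J$, and hide the remaining discrepancy among the refusals. A nonignorable fraction of order $4^{-J}$ then conceals a change of order $3^{-J}$ in the most common level. The width is at least of order $\varepsilon^{\log3/\log4}\approx\varepsilon^{0.79}$. Section S3 gives the exact construction, which adds a random sign to center the perturbation.

## 3. Patterns and outcomes that keep the bounds narrow

### 3.1. Restrictions on the missing patterns

The worst case in Theorem 1 allows arbitrarily many time points. We now fix $d$ and a family $\mathcal S$ of nonempty proper subsets of $[d]$. Define $W_{\mathcal S}(\sigma,\varepsilon)$ like $W(\sigma,\varepsilon)$, using only models with $\pi_s=0$ for $s\notin\mathcal S\cup\{\varnothing,[d]\}$. Sets are *mutually non-nested* if none contains another. Put

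$$
\sigma_k=\frac{k-2}{2k-2}.
$$

**Theorem 2.** *Fix $\mathcal S$ and $\sigma\in(0,1)$.*

*(a) If $\mathcal S$ has no three mutually non-nested sets, then $W_{\mathcal S}(\sigma,\varepsilon)\le2\sigma^{-1}(1+\sigma^{-1})^d\,\varepsilon$.*

*(b) If $\mathcal S$ has $k\ge3$ members and $\sigma>\sigma_k$, then $W_{\mathcal S}(\sigma,\varepsilon)=O(\varepsilon)$.*

*(c) Suppose $\mathcal S$ contains $k\ge3$ mutually non-nested sets. If $\sigma=\sigma_k$, then $W_{\mathcal S}(\sigma,\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\downarrow0$. If $\sigma<\sigma_k$, then $W_{\mathcal S}(\sigma,\varepsilon)\ge c\,\varepsilon^{\gamma'}$ for some $c>0$, some $\gamma'<1$ and all small $\varepsilon$. For $\sigma<1/10$, one can take*

$$
\gamma'=\frac12+\frac{\operatorname{arsinh}\sqrt{9\kappa/8}}{\log2}.
$$

**Corollary 1.** *$W_{\mathcal S}(\sigma,\varepsilon)=O(\varepsilon)$ for every $\sigma\in(0,1)$ if and only if $\mathcal S$ has no three mutually non-nested sets. If $\mathcal S$ consists of exactly $k\ge3$ mutually non-nested sets, then $W_{\mathcal S}(\sigma,\varepsilon)=O(\varepsilon)$ if and only if $\sigma>\sigma_k$.*

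Monotone ignorable dropout and all studies with two time points therefore retain the order in (1.1). With three time points and unrestricted patterns, this order fails for $\sigma\le1/4$, and the exponent approaches $1/2$ as $\sigma\to0$. With five time points, the ten patterns of size two make it fail for $\sigma\le4/9$.

### 3.2. Absorbing outcomes

A restriction on the outcome can replace a restriction on the patterns. Consider an irreversible infection in a cohort without deaths.

**Theorem 3.** *Let $\mathcal Y=\{y\in\{0,1\}^d:y_1\le\cdots\le y_d\}$. Suppose the model satisfies Assumptions 1 and 2 and has nonignorable fraction $\varepsilon$. Then, for all $P'\in\mathcal I$ and $j\in[d]$,*

$$
|P'(Y_j=1)-P(Y_j=1)|\le2\varepsilon/\sigma.
$$

Jiang and Ding (2018) used monotonicity to recover missing statuses from other waves. Theorem 3 shows that it also prevents the amplification in Example 1 from reaching a prevalence, for any number of waves and any patterns.

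## 4. Confidence intervals

One might expect sampling error to be raised to a fractional power as well. We show that it is not. For $0<x\le1$, put $\Lambda(x)=3+\log(1/x)$ and

$$
w_\sigma(x)=\begin{cases}x,&\sigma>1/2,\\ x\Lambda(x)/\log\Lambda(x),&\sigma=1/2,\\ x^{\gamma(\sigma)},&\sigma<1/2,\end{cases}
$$

with $w_\sigma(0)=0$. The squared Hellinger distance between laws $F$ and $F'$ is $\int(\sqrt{dF}-\sqrt{dF'})^2$.

**Theorem 4.** *Consider two models on $\mathcal Y$ that satisfy Assumption 1, with outcome laws $P$ and $P'$. Suppose the first also satisfies Assumption 2 and has nonignorable fraction $\varepsilon$. If their laws of $O$ are at Hellinger distance $h$, then*

$$
\operatorname{TV}(P,P')\le C_\sigma\{w_\sigma(\varepsilon)+h\},
$$

*where $C_\sigma$ depends only on $\sigma$.*

Now let $\mathcal Y$ be finite, let $O$ have $N$ possible values, and observe $n$ independent copies of $O$. Let $\mathcal C_n$ consist of the outcome laws of all models that satisfy Assumption 1 and whose law of $O$ is within Hellinger distance $\sqrt{N/(n\alpha)}$ of the empirical law. Let $\operatorname{CI}(A)$ be the smallest closed interval containing $\{P'(A):P'\in\mathcal C_n\}$.

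**Corollary 2.** *Suppose the model satisfies Assumptions 1 and 2 and has nonignorable fraction $\varepsilon$. With probability at least $1-\alpha$, simultaneously for all events $A$, the interval $\operatorname{CI}(A)$ contains the sharp bounds on $P(A)$ and has length at most*

$$
2C_\sigma\big\{w_\sigma(\varepsilon)+2\sqrt{N/(n\alpha)}\big\}.
$$

The construction uses neither $\sigma$ nor $\varepsilon$. For $\alpha<1/2$, the worst-case order of the first term cannot be improved. Indeed, Theorem 1 provides two models with the same law of $O$, and an interval valid under both contains both parameter values with probability at least $1-2\alpha$.

## 5. Discussion

A small nonignorable fraction does not by itself imply proportionately narrow bounds. It does so if the probability of escaping the ignorable type is bounded below by a constant above one half, if no three patterns are mutually non-nested, or if the target is the prevalence of an absorbing outcome. The first two conditions can be influenced by design.

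The results also apply when types are not recorded. Suppose two missing-at-random models, one of which satisfies positivity, have observed-data laws within total variation distance $\varepsilon$. Section S2 shows that their outcome laws are within $C_\sigma w_\sigma(\varepsilon)$. This limits the damage from corrupting a small fraction of the records.

Our rates are worst-case rates. The extremal distributions change with $\varepsilon$, and a particular study may have much narrower bounds. We have not determined the exact exponent for each fixed family of patterns, nor given an efficient algorithm for computing $\mathcal C_n$.

## Supplementary material

Section S1 reduces the problem to a linear one. Section S2 proves the upper bounds in Theorem 1, together with Theorem 4 and Corollary 2. Section S3 proves all lower bounds. Section S4 proves Theorem 2(a), Theorem 2(b) and Theorem 3. Corollary 1 is immediate from Theorem 2.

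### S1. Reduction to a linear problem

Fix a law $\mu$ on $\mathcal Y$. Expectations and norms refer to $\mu$, and $E_s=E(\cdot\mid Y_s)$. Given probabilities $\pi_s$ satisfying Assumption 1, put $D=\pi_{[d]}$ and

$$
mv=\sum_s\pi_sE_sv.
$$

The operator $m$ preserves nonnegativity, $m1=1$, and $E(u\,mv)=\sum_sE(\pi_s\,E_su\,E_sv)$. Hence $m$ preserves means, is a contraction on $L^1$, and is self-adjoint on $L^2$. Under Assumption 2, $E(v\,mv)\ge\sigma\|v\|_2^2$, so $m$ has an inverse on $L^2$ with norm at most $1/\sigma$.

The first lemma is a form of the double robustness identity. It pairs the mechanism of one model with the outcome law of the other, which leaves no remainder term.

**Lemma S1.** *Consider two models satisfying Assumption 1, with outcome laws $P\ll\mu$ and pattern probabilities $\pi_s$ and $\pi'_s$, respectively. Let $Q$ and $Q'$ be their laws of $(S,Y_S)$. Let $q_s$ and $q'_s$ be the densities of $Q$ and $Q'$ on $\{S=s\}$ with respect to the law of $Y_s$ under $\mu$. Put $v=1-dP/d\mu$. Then $Ev=0$, $v\le1$, $\operatorname{TV}(P,\mu)=\|v\|_1/2$, and*

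$$
mv=\sum_s(q'_s-q_s),\qquad \|mv\|_1\le2\operatorname{TV}(Q,Q'). \tag{S1}
$$

*Proof.* We have $q_s=\pi_s(1-E_sv)$ and $q'_s=\pi'_s$. Sum over $s$ and use $\sum_s\pi_s=\sum_s\pi'_s=1$. The other claims are immediate. ∎

If two models have the same law of $O$ and nonignorable fraction $\varepsilon$, then $\operatorname{TV}(Q,Q')\le\varepsilon$. This is because $(S,Y_S)$ is observed whenever no type $-1$ occurs.

Absolute continuity costs nothing in our upper bounds. Replace the second outcome law $P'$ by $\mu=(1-\eta)P'+\eta P$, keeping its conditional law of $R$. Every induced law changes by at most $\eta$ in total variation, and we let $\eta\downarrow0$ at the end. We use this step below without further comment.

**Lemma S2.** *Let $\mathcal Y$ be finite and let the $\pi_s$ be constants, with $D=\sigma$. Suppose $Ev=0$ and $|v|\le\sigma$. There is a model with outcome law $(1-v)\mu$, pattern probabilities $\pi_s$ and nonignorable fraction $\|mv\|_1/2$ whose identified set contains $\mu$. Its radius is therefore at least $\|v\|_1/2$.*

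*Proof.* Set $E_sv=0$ at values of $y_s$ with probability zero. Give a second model the outcome law $\mu$ and the pattern probabilities

$$
\pi'_s=\pi_s(1-E_sv)\quad(s\ne[d]),\qquad \pi'_{[d]}=\sigma+\sum_{s\ne[d]}\pi_sE_sv\ge\sigma-\|v\|_\infty.
$$

These are nonnegative, sum to one, and satisfy Assumption 1. We have $q'_s=q_s$ for $s\ne[d]$, and $q'_{[d]}-q_{[d]}=mv$.

Let the type $-1$ occur only when $S=[d]$, and let it then hide the whole record. Give this event conditional probability $(mv)_-/q_{[d]}$ in the first model and $(mv)_+/q'_{[d]}$ in the second, with $0/0=0$. Complete records have density $\min(q_{[d]},q'_{[d]})$ in both models. Hidden records have probability $\|mv\|_1/2$ in both, since $E(mv)=0$. The laws of $O$ thus agree. ∎

### S2. Upper bounds

For $1<p<2$ and $t>0$, define

$$
\phi_t(z)=\operatorname{sign}(z)\min\{|z|^{p-1},\,t^{p-2}|z|\}.
$$

**Lemma S3.** *Suppose $0<\tau\le1$ and*

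$$
\sinh\{(2-p)x\}\le\sqrt\tau\cosh(px)\quad\text{for all }x>0. \tag{S2}
$$

*Then every bounded random variable $Z$ satisfies*

$$
EZ\;E\phi_t(Z)\ge-\tau E\{Z\phi_t(Z)1(|Z|>\tau t)\}.
$$

*Proof.* By scaling, take $t=1$. Write $\phi=\phi_1$ and $\tau_x=\tau1(x>\tau)$. We must show that

$$
\Psi=EZ\,E\phi(Z)+E\{\tau_{|Z|}Z\phi(Z)\}\ge0.
$$

Among laws with a given mean, $\Psi$ is linear in the law. Every law with a finite mean is a mixture of laws with the same mean supported on at most two points (Kallenberg, 2002, Lemma 14.4). It therefore suffices to consider such laws.

If $Z$ does not change sign, then $\Psi\ge0$. Otherwise, by symmetry, let $Z=x$ with probability $\nu$ and $Z=-y$ with probability $\nu'=1-\nu$, where $x\ge y>0$. Then

$$
\begin{aligned}
\Psi={}&\nu^2(1+\tau_x)x\phi(x)+\nu'^2(1+\tau_y)y\phi(y)\\
&+\nu\nu'\{\tau_xx\phi(x)+\tau_yy\phi(y)-x\phi(y)-y\phi(x)\}.
\end{aligned}
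$$

Put $e^{2a}=x/y$ and $e^{2b}=\phi(x)/\phi(y)$. The arithmetic–geometric mean inequality, applied to the first two terms, gives $\Psi\ge\nu\nu'\sqrt{xy\phi(x)\phi(y)}\,\Delta$, where

$$
\Delta=2\sqrt{(1+\tau_x)(1+\tau_y)}+\tau_xe^{a+b}+\tau_ye^{-a-b}-2\cosh(a-b).
$$

There are three cases.

If $y>\tau$, then $\Delta=4\tau\cosh^2\{(a+b)/2\}-4\sinh^2\{(a-b)/2\}$. Since $(p-1)a\le b\le a$, inequality (S2) at $a/2$ gives $\Delta\ge0$.

If $y\le\tau$ and $x\le1$, then $a=b$, so $\Delta\ge0$.

If $y\le\tau$ and $x>1$, then $\tau_xe^{a+b}=\tau x^{p/2}/y\ge x^{p/2}$. Also $e^{a-b}=x^{1-p/2}\in[1,x^{p/2}]$. Hence $2\cosh(a-b)\le x^{p/2}+1$, and $\Delta\ge0$. ∎

In the rest of this section, $C$ denotes constants that depend only on $\sigma$. Extend $w_\sigma$ by $w_\sigma(x)=xw_\sigma(1)$ for $x>1$. Then $w_\sigma$ is continuous and increasing, and $w_\sigma(x)/x$ is nonincreasing and at least one. In particular, $w_\sigma$ is subadditive. Moreover, $w_\sigma(x)\le C\sqrt x$ for $x\le2$.

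**Lemma S4.** *Under Assumptions 1 and 2, if $|v|\le1$ and $\|mv\|_1\le\delta$, then $\|v\|_1\le Cw_\sigma(\delta)$. If $\sigma>1/2$, then $(2\sigma-1)\|v\|_1\le\|mv\|_1$ for every integrable $v$.*

*Proof.* The second claim follows from

$$
\|mv\|_1\ge E(D|v|)-\sum_{s\ne[d]}E(\pi_s|v|)=E\{(2D-1)|v|\}.
$$

It remains to treat $\sigma\le1/2$ and $0<\delta\le1$. Suppose $(p,\tau)$ satisfies the conditions of Lemma S3. Apply that lemma conditionally on $Y_s$, multiply by $\pi_s$, and sum over $s\ne[d]$. Since $|\phi_t(v)|\le1$, we obtain

$$
\delta\ge E\{\phi_t(v)\,mv\}\ge\sigma E\{v\phi_t(v)\}-(1-\sigma)\tau E\{v\phi_t(v)1(|v|>\tau t)\}. \tag{S3}
$$

*The case $\sigma<1/2$.* Write $\gamma=\gamma(\sigma)$, and take $p=1/\gamma$ and $\tau=\kappa$. Definition (2.1) gives $\sinh\{(2\gamma-1)x\}\le\sqrt\kappa\cosh x$ for all $x>0$, which is (S2) after rescaling $x$. Because $(1-\sigma)\kappa=\sigma$, inequality (S3) becomes

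$$
\sigma t^{p-2}E\{v^21(|v|\le\kappa t)\}\le\delta\qquad(t>0).
$$

Hence $E\{|v|1(x/2<|v|\le x)\}\le C\delta x^{1-p}$ for all $x>0$. Summing over $x=2^j\delta^\gamma$, $j\ge1$, gives

$$
\|v\|_1\le\delta^\gamma+C\delta^{1+\gamma(1-p)}\le C\delta^\gamma.
$$

*The case $\sigma=1/2$.* Take $\eta=1/\Lambda(\delta)$, $p=1+\eta$ and $\tau=\eta^\eta$. With $z=e^{-2x}$,

$$
\frac{\sinh\{(1-\eta)x\}}{\cosh\{(1+\eta)x\}}\le z^\eta(1-z)\le\eta^{\eta/2}.
$$

The last inequality is clear if $z\le\sqrt\eta$. Otherwise it follows from $1-z\le e^{-\sqrt\eta}\le\eta^{\eta/2}$. Thus (S2) holds.

Let $t\downarrow0$ in (S3), and use $1-\eta^\eta\ge\frac12\eta\log(1/\eta)$. This gives $E|v|^p\le4w_\sigma(\delta)$. Since $4w_\sigma(\delta)\ge\delta$ and $\delta^{-\eta}\le e$,

$$
\|v\|_1\le\{4w_\sigma(\delta)\}^{1-\eta/p}\le4e\,w_\sigma(\delta).\qquad∎
$$

**Proof of Theorem 4.** Use the notation of Lemma S1, and let $\varepsilon'$ be the nonignorable fraction of the second model. Let $o_s\le q_s$ and $o'_s\le q'_s$ be the corresponding densities on the event that $S=s$ and no type $-1$ occurs. Then

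$$
\sum_sE(\sqrt{o'_s}-\sqrt{o_s})^2+(\sqrt{\varepsilon'}-\sqrt\varepsilon)^2\le h^2.
$$

In particular, $\varepsilon'\le2\varepsilon+2h^2$. By (S1), $mv=f_1+f_2$, where

$$
\begin{aligned}
f_1&=\sum_s\big\{(q'_s-o'_s)-(q_s-o_s)-(\sqrt{o'_s}-\sqrt{o_s})^2\big\},\\
f_2&=2\sum_s\sqrt{o'_s}\,(\sqrt{o'_s}-\sqrt{o_s}).
\end{aligned}
$$

We have $\|f_1\|_1\le3(\varepsilon+h^2)$. Since $\sum_so'_s\le1$, the Cauchy–Schwarz inequality gives $\|f_2\|_2\le2h$.

Put $v_2=m^{-1}f_2$ and $v_1=v-v_2$. Then $\|v_2\|_2\le2h/\sigma$ and $mv_1=f_1$. We next show that $v_1$ is close to a bounded function. From

$$
0\le\sigma(1-v)\le m(1-v)=1-f_1-f_2,
$$

we get $|v|\le(1+|f_1|+|f_2|)/\sigma$. Using $|x|\le1+x^2$,

$$
|v_1|\le3/\sigma+(|f_1|+f_2^2)/\sigma+v_2^2.
$$

Let $u$ be $v_1$ truncated to $[-3/\sigma,3/\sigma]$. Then $\|v_1-u\|_1\le C(\varepsilon+h^2)$, and so $\|mu\|_1\le C(\varepsilon+h^2)$. Lemma S4, applied to $\sigma u/3$, yields

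$$
\|v\|_1\le Cw_\sigma(\varepsilon+h^2)+2h/\sigma\le C\{w_\sigma(\varepsilon)+h\}.\qquad∎
$$

Taking $f_1=mv$ and $f_2=0$ in the same argument gives $\operatorname{TV}(P,P')\le Cw_\sigma\{\operatorname{TV}(Q,Q')\}$, as claimed in Section 5.

**Proof of the upper bounds in Theorem 1.** Part (a) follows from (S1) and the second claim of Lemma S4. Parts (b) and (c) follow from Theorem 4 with $h=0$. ∎

**Proof of Corollary 2.** The squared Hellinger distance between the empirical and true laws of $O$ is at most their chi-squared divergence, whose mean is at most $N/n$. By Markov's inequality, the distance is at most $\sqrt{N/(n\alpha)}$ with probability at least $1-\alpha$. On this event $\mathcal I\subseteq\mathcal C_n$, and Theorem 4 applies to each member of $\mathcal C_n$ with $h\le2\sqrt{N/(n\alpha)}$. ∎

### S3. Lower bounds

**The construction.** Choose integers $1\le\ell<k$ and $J\ge1$, and a number $\lambda\in(0,1)$. Put $r=\ell/(k-\ell)$. Take the following independent variables:

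- a uniform sign $\xi$;
- a vector $B$, uniform on the elements of $\{0,1\}^k$ with exactly $\ell$ ones;
- an integer $K$ with $\operatorname{pr}(K=i)=(1-\lambda)\lambda^i$ for $0\le i\le J+1$, and the remaining mass at $J+2$.

Let $\mu$ be the law of the outcome vector $X$ given by $X_j=\xi(1+K+B_j)$, $j\in[k]$. Both $\xi$ and $K$ are functions of $X$. Set $\pi_{[k]}=\sigma$ and $\pi_{\{j\}}=(1-\sigma)/k$.

Consider $v=\xi U_K$, where $U_i=0$ for $i>J$, and put $U_{-1}=U_0$. Set $v=0$ off the support of $\mu$. By Bayes' formula, on $\{|X_j|=1+i\}$,

$$
E(v\mid X_j)=\xi\,\frac{\lambda U_i+rU_{i-1}}{\lambda+r}.
$$

A fraction $1/(1+r)$ of the coordinates have $i=K$, and the others have $i=K+1$. Therefore

$$
mv=\frac{(1-\sigma)r}{(1+r)(\lambda+r)}\,\xi\,(U_{K-1}+\beta U_K+\lambda U_{K+1}), \tag{S4}
$$

where

$$
\beta=r+\lambda/r+\kappa(1+r)(1+\lambda/r).
$$

Define $L_0=1$, $L_1=\beta+1$ and $L_{i+1}=\beta L_i-\lambda L_{i-1}$ for $i\ge1$. Since $\beta>2\sqrt\lambda$, the polynomial $z^2-\beta z+\lambda$ has roots $\rho>\sqrt\lambda>\rho'>0$, and

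$$
L_i=\frac{(1+\rho)\rho^i-(1+\rho')\rho'^{\,i}}{\rho-\rho'},\qquad \rho^i\le L_i\le\frac{1+\rho}{\rho-\rho'}\,\rho^i. \tag{S5}
$$

Let $v_J$ be the function obtained from $U_i=(-\lambda)^{-i}L_i$ for $0\le i\le J$. It has mean zero because of the sign $\xi$. By (S4), $mv_J$ vanishes unless $K\in\{J,J+1\}$. Evaluating it at these two levels gives the last of the following relations:

$$
\begin{gathered}
\|v_J\|_\infty=\max_{i\le J}\lambda^{-i}L_i,\qquad \|v_J\|_1=(1-\lambda)\sum_{i=0}^JL_i,\\
\|mv_J\|_1\le(1-\lambda)(1-\sigma)(L_{J+1}+\lambda L_J).
\end{gathered}\tag{S6}
$$

We apply Lemma S2 to multiples of $v_J$.

**Proof of the lower bound in Theorem 1(a).** For any fixed construction, small multiples of $v_J$ show that

$$
\liminf_{\varepsilon\downarrow0}W(\sigma,\varepsilon)/\varepsilon\ge\|v_J\|_1/\|mv_J\|_1. \tag{S7}
$$

Take $\ell=1$ and $\lambda=r^2$, and let $k\to\infty$. Then $\beta\to\kappa>1$ and $L_i\to(1+\kappa)\kappa^{i-1}$ for $i\ge1$. Since $(1-\sigma)(1+\kappa)=1$, the left side of (S7) is at least $(1+\kappa)\sum_{i=1}^J\kappa^{i-1-J}$. As $J\to\infty$, this tends to $(\kappa+1)/(\kappa-1)=1/(2\sigma-1)$. ∎

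**Proof of the lower bound in Theorem 1(b).** Take $J\ge2$, $r=1/J$ and $\lambda=r^2$. Now $\kappa=1$ and $\beta=1+4r+r^2$. The polynomial $z^2-\beta z+\lambda$ is negative at one, so $\rho>1$. For $i\le J+1$, it follows that $1\le L_i\le2\beta^i\le C$, with $C$ an absolute constant. By (S6),

$$
\|v_J\|_\infty\le CJ^{2J},\qquad \|v_J\|_1\ge3J/4,\qquad \|mv_J\|_1\le C.
$$

Choose the largest $J$ with $J^{2J}\le1/\varepsilon$, so that $J\asymp\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Apply Lemma S2 to $c\varepsilon v_J$ with a small absolute constant $c>0$. ∎

**Proof of the lower bound in Theorem 1(c).** First fix $r$ and $\lambda$, and put

$$
\gamma'=1-\log\rho/\log\lambda>0.
$$

For $\varepsilon\le\lambda$, choose $J$ with $\lambda^{J+1}<\varepsilon\le\lambda^J$, and let $v=c(\lambda/\rho)^Jv_J$. By (S5) and (S6), there is $c>0$, independent of $\varepsilon$, such that $\|v\|_\infty\le\sigma/2$ and $\|mv\|_1\le\varepsilon$.

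The event $\{X_1=1\}$ has $\mu$-probability $(1-\lambda)/\{2(1+r)\}$. On this event $v=c(\lambda/\rho)^J\ge c\varepsilon^{\gamma'}$. By Lemma S2, the sharp bounds on its probability have width at least

$$
\frac{c(1-\lambda)}{2(1+r)}\,\varepsilon^{\gamma'}. \tag{S8}
$$

Now take $r=e^{-2x}$ and $\lambda=r^2$, and put $t=\operatorname{arsinh}(\sqrt\kappa\cosh x)$. Then $\beta=2r\cosh(2t)$ and $\rho=re^{2t}$, so

$$
\gamma'=\frac12+\frac{\operatorname{arsinh}(\sqrt\kappa\cosh x)}{2x}. \tag{S9}
$$

A minimizer in (2.1) gives $\gamma'=\gamma(\sigma)$.

The resulting $r$ may be irrational. In that case, choose $\lambda$, $J$ and the multiplier $c(\lambda/\rho)^J$ as above, using the numerical expressions in (S6), and then hold them fixed. These expressions and the probability of $\{X_1=1\}$ are continuous in $r$. A sufficiently close rational $r=\ell/(k-\ell)$ changes each by a factor of at most two. We then have $\|v\|_\infty\le\sigma$ and $\|mv\|_1\le2\varepsilon$, and Lemma S2 gives at least half of (S8). ∎

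In all three proofs, $\|v\|_\infty$ can be made smaller than any fixed $\eta>0$. This justifies the remark on positivity after Theorem 1.

**Proof of Theorem 2(c).** We transfer the construction to mutually non-nested sets $s_1,\ldots,s_k$ by additive secret sharing (Benaloh and Leichter, 1990). Identify the possible values of the $X_j$ with distinct elements of a finite cyclic group. Given $X$, independently for each $j$, draw shares $(Z_{ij}:i\in s_j)$ uniformly subject to $\sum_{i\in s_j}Z_{ij}=X_j$. Let $Y_i$ consist of all the shares with first index $i$.

Then $X$ is a function of $Y$. The vector $Y_{s_j}$ contains all shares of $X_j$, but only a proper subset of the shares of each other coordinate. Given $X$, those proper subsets are independent and uniform. Hence $E(v\mid Y_{s_j})=E(v\mid X_j)$ for every function $v$ of $X$. With $\pi_{s_j}=(1-\sigma)/k$, relations (S4)–(S8) therefore hold with $W_{\mathcal S}$ in place of $W$.

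Take $\ell=1$. As $\lambda\downarrow0$, we have $\beta\to(1+k\kappa)/(k-1)$. If $\sigma<\sigma_k$, this limit is below one. For small $\lambda$ we then have $\rho<1$, so (S8) holds with $\gamma'<1$. If $\sigma=\sigma_k$, the limit is one and $L_i\to2$ for each $i\ge1$. The right side of (S7) can then be made arbitrarily large by increasing $J$.

Finally, use only three of the sets, with $r=1/2$ and $\lambda=1/4$. In (S9) we have $2x=\log2$ and $\cosh^2x=9/8$. This gives the stated exponent, which is below one for $\sigma<1/10$. ∎

In the last construction, $\sigma=1/28$ gives $\rho=3/4$. This is Example 1.

### S4. Linear upper bounds

Let $v$ be as in Lemma S1 and put $f=mv$, so that $\|f\|_1\le2\varepsilon$. Since $Ev=0$, the empty pattern contributes nothing to $mv$.

**Proof of Theorem 2(a).** Consider first a chain $s_1\supset\cdots\supset s_l$ in $\mathcal S$, where $l\le d$. Abbreviate $\pi_{s_i}$ and $E_{s_i}$ to $\pi_i$ and $E_i$. Put

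$$
T_i=\sum_{j=i}^l\pi_jE_jv,\qquad T_{l+1}=0,\qquad u=-T_1/D,\qquad \theta=\sigma/(1+\sigma).
$$

We claim that

$$
\|u\|_1\le(1-\theta^d)\|v-u\|_1. \tag{S10}
$$

Starting from $g_0=v-u$ and $\omega_0=1/D$, define

$$
b_i=E_i\omega_{i-1},\qquad g_i=\frac{E_ig_{i-1}}{1+\pi_ib_i},\qquad \omega_i=\frac{b_i}{1+\pi_ib_i}.
$$

Here $0<b_i\le1/\sigma$, so $\|g_i\|_1\ge\theta\|E_ig_{i-1}\|_1$. We have $v=g_0-\omega_0T_1$, and $T_i$ is a function of $Y_{s_i}$. Conditioning successively gives

$$
E_iv=g_i-\omega_iT_{i+1},\qquad b_iT_i=\pi_ib_ig_i+\omega_iT_{i+1}.
$$

Put $a_i=E(\omega_{i-1}|T_i|)$, which equals $E(b_i|T_i|)$ for $i\le l$. The second identity implies

$$
a_i\le\|E_ig_{i-1}\|_1-\|g_i\|_1+a_{i+1}.
$$

Suppose $a_{i+1}\le(1-\theta^{l-i})\|g_i\|_1$, as is true for $i=l$. Then

$$
a_i\le\|E_ig_{i-1}\|_1-\theta^{l-i}\|g_i\|_1\le(1-\theta^{l-i+1})\|g_{i-1}\|_1.
$$

Backward induction and $a_1=\|u\|_1$ prove (S10).

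By Dilworth's (1950) theorem, a finite partially ordered set with no three mutually incomparable elements is a disjoint union of two chains. Let $u$ and $u'$ be the functions associated with two chains that partition $\mathcal S$. Then $v=f/D+u+u'$. Adding the two versions of (S10) gives

$$
\theta^d(\|u\|_1+\|u'\|_1)\le2(1-\theta^d)\|f\|_1/\sigma.
$$

Hence $\|v\|_1/2\le\|f\|_1/(\sigma\theta^d)\le2\varepsilon/(\sigma\theta^d)$. ∎

**Proof of Theorem 2(b).** For $s\in\mathcal S$, put $u_s=-\pi_sE_sv/D$, so that $v=f/D+\sum_su_s$. Put $M=|f|/D+\sum_s|u_s|$. Given $Y_s$, the function $u_s$ has a constant sign opposite to that of $E_sv$. Therefore

$$
|E_sv|+E_s|u_s|=|E_s(v-u_s)|\le E_sM-E_s|u_s|.
$$

Also $\sigma E_s|u_s|\le\pi_s|E_sv|$. Together these give $(\sigma+2\pi_s)E_s|u_s|\le\pi_sE_sM$. The function $x/(\sigma+2x)$ is increasing and concave, and $\sum_{s\in\mathcal S}\pi_s\le1-\sigma$. Thus

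$$
\sum_{s\in\mathcal S}\|u_s\|_1\le E\Big(M\sum_{s\in\mathcal S}\frac{\pi_s}{\sigma+2\pi_s}\Big)\le\chi\,EM,\qquad \chi=\frac{1-\sigma}{\sigma+2(1-\sigma)/k}.
$$

The condition $\sigma>\sigma_k$ is equivalent to $\chi<1$. Under it, $\|v\|_1\le EM\le2\varepsilon/\{\sigma(1-\chi)\}$. ∎

**Proof of Theorem 3.** The argument is the standard bound on the current through an edge of an electrical network (Doyle and Snell, 1984). Label the support of $\mu$ as $1,\ldots,l$ in order of infection time, with the never infected last. Then $Y_j=1(i\le i_0)$ for some $0\le i_0\le l$, and each $Y_s$ partitions the support into intervals.

Let $\varphi=m^{-1}(Y_j-EY_j)$ and $G(i)=\sum_{i'\le i}\mu(i')\varphi(i')$. Since $m$ preserves means, $G(0)=G(l)=0$. An edge $e$ consists of a pattern $s$ and an interval $(a,b]$ of its partition. Let $\pi_e$ be the value of $\pi_s$ on that interval, and put

$$
I_e=\pi_e\frac{G(b)-G(a)}{\mu((a,b])}.
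$$

Then $m\varphi(i)$ is the sum of $I_e$ over the edges whose intervals contain $i$. For real $c$, let $H(i)=1\{G(i)>c\}$. Since $H(0)=H(l)$,

$$
\sum_eI_e\{H(b)-H(a)\}=\sum_{i=1}^l\{H(i)-H(i-1)\}\,m\varphi(i)=H(i_0)-H(0)\le1.
$$

Every term on the left is nonnegative.

If $\varphi(i)\ne0$, choose $c$ strictly between $G(i-1)$ and $G(i)$. The edge with pattern $[d]$ and interval $(i-1,i]$ then contributes $D(i)|\varphi(i)|$. Thus $\|\varphi\|_\infty\le1/\sigma$, and

$$
|\mu(Y_j=1)-P(Y_j=1)|=|E(v\,m\varphi)|=|E(\varphi\,mv)|\le2\varepsilon/\sigma.\qquad∎
$$
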